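\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\inprod}[1]{\langle #1\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\vc}{vc}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\title{Learning One-Layer ReLU Generators Is Hard\\ Without Doubling the Latent Dimension}
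\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A one-layer ReLU generator maps a standard Gaussian $z\in\R^k$ to $\relu(Wz+b)\in\R^d$. Wu, Dimakis and Sanghavi learn such distributions from a number of samples polynomial in the condition number $\kappa$ of $WW^T$, and ask whether the dependence on $\kappa$ can be removed. We show that an efficient learner cannot remove it while keeping the latent dimension, even approximately. Fix $c<2$ and $a<1/2$. Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm with $\poly(d)\,\kappa^{a}$ samples and $\poly(d,\kappa)$ time finds a generator of latent dimension $ck$ within total variation distance $1/30$ of the target. This holds for noiseless samples and $b=0$, on a class for which $O(dk\log\kappa)$ samples suffice when time is unlimited. The factor two is the largest possible: for $b\ge0$, every generator at distance less than $1/2$ from the target has rank at most $2k$. If the bias may be slightly negative, the same hardness holds with no restriction on the number of samples. The proof is an approximation-preserving reduction from vertex cover, which stores the cover in the correlations between neurons that almost never fire together.
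\end{abstract}

\section{Introduction}
A generative network turns a low-dimensional Gaussian vector into a high-dimensional sample. The dimension of that vector is fixed before training, and one often wants it small, because the latent vector also serves as a compressed representation. We ask what it costs to insist on the right latent dimension in the one-layer model of Wu, Dimakis and Sanghavi~\cite{WDS19}.

\begin{definition}
For $W\in\R^{d\times k}$ and $b\in\R^d$, write $\D(W,b)$ for the law of $\relu(Wz+b)$ with $z\sim\N(0,I_k)$. We call $k$ the latent dimension. The condition number is the ratio of the largest to the smallest nonzero eigenvalue of $WW^T$.
\end{definition}

For $b\ge 0$, the algorithm of~\cite{WDS19} estimates $WW^T$ and $b$. If $W$ is square and invertible with condition number $\kappa$, it reaches total variation (TV) distance $\epsilon$ with $\widetilde O(\kappa^2d^2/\epsilon^2)$ samples. The lower bounds in that paper do not involve $\kappa$. Its authors point out that their algorithm is proper while their lower bound covers all learners, and they ask whether $\kappa$ can be removed.

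For rectangular $W$, properness has a stricter natural meaning: the output should also be a $d\times k$ matrix. Without the ReLU this costs nothing, since the empirical covariance has rank at most $k$ and its accuracy in TV distance does not depend on $\kappa$. With the ReLU the situation changes. Call a learner \emph{$c$-proper} if its output has latent dimension at most $ck$. Our results are as follows.
\begin{itemize}
\item For every $c<2$ and $a<1/2$, no efficient $c$-proper learner succeeds with $\poly(d)\,\kappa^a$ samples, unless $\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{thm:main}). The samples are noiseless, the bias is zero, and the accuracy is a constant.
\item The factor two cannot be increased, because for $b\ge0$ every TV-accurate generator is automatically $2$-proper (Claim~\ref{claim:two}).
\item The obstacle is computational. On the same class, $O(dk\log\kappa)$ samples suffice for an inefficient $1$-proper learner. In the weak notion of accuracy for which we prove the lower bound, the algorithm of~\cite{WDS19} gives an efficient $1$-proper learner with $\poly(d,\kappa)$ samples (Claim~\ref{claim:upper}). Only the exponent of its dependence on $\kappa$ can be improved.
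\item If the bias may be negative by a $d^{-2}$ fraction of the row norms, then for $c<2$ no $c$-proper learner runs in time $\poly(d,\kappa)$, unless $\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{thm:neg}).
\end{itemize}
These lower bounds concern rectangular $W$; for square $W$ the constraint on the latent dimension is empty. They use the inapproximability of vertex cover as a black box. For $c<\sqrt2$ this is a published theorem, and for $\sqrt2\le c<2$ it is the result of a recent preprint (Fact~\ref{fact:vc}).

{\bf Notation.} We write $[n]=\{1,\dots,n\}$ and $W(i,:)$ for the $i$-th row of $W$. For a set $S$ of coordinates, $x_S$ is a subvector, $W_S$ is a submatrix of rows, and $G_{S\times S}$ is a principal submatrix. PSD means symmetric positive semidefinite. The minimum size of a vertex cover of a graph $H$ is $\vc(H)$.

\section{Related Work}

{\bf Learning rectified Gaussians.} After~\cite{WDS19}, Jalal et al.~\cite{JKURP23} showed that maximum likelihood learns a conditional version of the model in TV distance, with a sample size logarithmic in $\kappa$. Bhattacharyya et al.~\cite{BDGW25} extended the $\widetilde O(\kappa^2d^2/\epsilon^2)$ bound to general coordinate-wise censoring. Neither paper constrains the rank of the covariance. Chen, Li and Li~\cite{CLL22} proved a statistical query lower bound for generators with a hidden layer. Our networks have no hidden layer, and we know of no earlier computational lower bound for the realizable model of~\cite{WDS19}.

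{\bf Hardness of proper learning.} That a restriction on the form of the hypothesis can make learning NP-hard goes back to~\cite{PV88,BR92}. Those reductions choose the input distribution, whereas our input is Gaussian and unobserved. Bakshi, Jayaram and Woodruff~\cite[Section 4.4]{BJW19} use two networks that differ only on a thin set of inputs to show that exact supervised recovery needs $\Omega(\kappa)$ samples. Lemma~\ref{lem:sim} rests on the same kind of observation.

{\bf Low-rank completion.} Minimum-rank PSD completion is NP-hard, also approximately~\cite{Pee96,HMRW14,CH25}. These reductions are free to choose which entries are missing. Our networks hide just one entry in each row. The closest result is that of Tun\c{c}el, Vavasis and Xu~\cite{TVX22}, who prove that finding the exact minimum rank is NP-hard when the diagonal is missing. Small matrices with two optimal completions appear in~\cite{HMRW14,TVX22}. To reach the factor two we need one whose two optimal completions have half rank, while all completions far from them have nearly full rank. We get this from Lemma~\ref{lem:generic}, a finite-dimensional analogue of the description of the atoms of a free convolution~\cite{BV98}. Its proof is a dimension count in the spirit of~\cite{Sha82,MSW17}.

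\section{Identifiability}\label{sec:ident}
The law $\D(W,b)$ depends on $W$ only through $WW^T$, so a network of rank $k$ can be rewritten with latent dimension $k$. For $b\ge0$, the law determines $WW^T$~\cite{WDS19}, and hence the rank. An approximation of the law determines the rank up to a factor of two.

\begin{claim}\label{claim:two}
Suppose that $b\ge0$ and $W$ has no zero row. If $\TV(\D(W,b),\D(\widehat W,\widehat b))<1/2$, then $\rank\widehat W\le2\rank W$.
\end{claim}
\begin{proof}
Call $S\subseteq[d]$ bad if $\rank\widehat W_S>\rank W$. Consider the event that the support $S$ of a sample $x$ is bad and $x_S\in b_S+\mathrm{range}(W_S)$. Under $\D(\widehat W,\widehat b)$ it has probability zero. Under $\D(W,b)$ the second condition always holds, so the support is bad with probability less than $1/2$. Hence there is a $z$ such that $Wz$ has no zero entry and neither $z$ nor $-z$ produces a bad support. Since $b\ge0$, these two supports cover $[d]$.
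\end{proof}

The factor two is approached by networks with pre-activations
\begin{equation}\label{eq:switch}
Lz,\qquad -Lz,\qquad Lz\mathbf 1+g,\qquad -Lz\mathbf 1+g',
\end{equation}
where $z$ is a scalar, $g$ and $g'$ are standard Gaussian vectors in $\R^n$ independent of $z$, and $L$ is large. Unless $z$ is very close to zero, a sample reveals exactly one of $g$ and $g'$. So the network with $g'=g$, of rank $n+1$, has almost the same law as the one with $g'$ independent of $g$, of rank $2n+1$.

\section{Reduction}
This section constructs the hard networks. The proofs of Lemmas~\ref{lem:generic}--\ref{lem:sound} and~\ref{lem:decode} are in the appendix.

\subsection{Intuition}
In~\eqref{eq:switch}, the learner may choose the correlation between $g$ and $g'$, and a good choice halves the rank. We use many scalar switches, each controlled by its own direction. Put $u_i+u_j$ on one side of a switch and $u_i-u_j$ on the other, where $u\sim\N(0,M)$. The samples then show all off-diagonal entries of $M$ and the sum $M_{ii}+M_{jj}$. They do not show how the sum is split. We arrange that splits of low rank correspond to small vertex covers. All valid splits give nearly the same samples, so the reduction can produce the samples from the trivial cover.

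\subsection{Encode a Graph in a Covariance Matrix}\label{sec:encode}
A \emph{splitting instance} consists of a symmetric $D\times D$ matrix $A$ with zero diagonal, a partition of $[D]$ into pairs, and a total $t_{ij}$ for each pair. The error of a symmetric matrix $M$ is
\[
\err(M)=\sum_{i\ne j}(M_{ij}-A_{ij})^2+\sum_{\text{pairs }\{i,j\}}(M_{ii}+M_{jj}-t_{ij})^2 .
\]
A \emph{solution} is a PSD matrix with error zero.

Let $B$ be an orthogonal matrix of order $r$. A \emph{$B$-block} has $r$ left and $r$ right indices, and on these a solution must have the form
\begin{equation}\label{eq:block}
\begin{pmatrix}\diag(p)&B\\ B^T&\diag(q)\end{pmatrix}.
\end{equation}
For each $s>0$, the choice $p_i=s$, $q_i=1/s$ gives a matrix of rank $r$, namely $F_sF_s^T$ with
\[
F_s=\begin{pmatrix}\sqrt s\,I\\ B^T/\sqrt s\end{pmatrix}.
\]
For generic $B$, this is essentially the only way to obtain a large kernel.

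\begin{lemma}\label{lem:generic}
For every $r$ there is a rational orthogonal matrix $B$ of order $r$ such that:
\begin{itemize}
\item[(a)] every square submatrix of $B$ is nonsingular;
\item[(b)] for all real diagonal matrices $\Delta_1,\Delta_2$, the space $V=\ker(\Delta_1-B\Delta_2B^T)$ satisfies $\dim\{x\in V:\Delta_1x=sx\}\ge\dim V-2\sqrt r$ for some $s\in\R$.
\end{itemize}
\end{lemma}

From now on $r$ is a large constant and $B$ is this matrix. A \emph{counter} is a $B$-block in which, for each $i\ge2$, left index $i$ is paired with right index $i$ with total $17/4$. The equation $s+1/s=17/4$ leaves two choices, $s=4$ and $s=1/4$. The next lemma says that a counter cannot save much rank without showing one of these choices at its two remaining indices.

\begin{lemma}\label{lem:counter}
There is a rational $\tau\in(0,10^{-4}]$, depending only on $B$, with the following property. Consider a PSD matrix of order $2r$ whose diagonal entries $p_i,q_i$ are at most $6$, whose off-diagonal entries are within $\tau$ of those in~\eqref{eq:block}, and with $|p_i+q_i-17/4|\le\tau$ for $i\ge2$. If more than $3\sqrt r$ of its eigenvalues are at most $\tau$, then $\max(p_1,q_1)\ge4-10^{-4}$.
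\end{lemma}

Let $H$ be a graph on $N$ vertices with a given perfect matching. Let $h$ be the power of four with $202N\le h<808N$. Let $B_h$ be a Hadamard matrix of order $h$ divided by $\sqrt h$. The matrix $A$ of our instance is block diagonal, with the following blocks.
\begin{itemize}
\item Each matching edge has $N$ counters and one $B_h$-block, called its \emph{hub}.
\item Each set $\{v,w\}$ of two distinct vertices has a \emph{test}. This is a block with two indices, named $(v,w)$ and $(w,v)$. Its off-diagonal entry is $2$ if $vw$ is an edge of $H$, and $0$ otherwise.
\end{itemize}
For each matching edge $v\bar v$, with its endpoints in a fixed order, we form the following pairs.
\begin{itemize}
\item \emph{Internal pairs} have total $17/4$. They include the pairs inside the counters. For $j\in[N]$, left index $1$ of the $j$-th counter is paired with right index $j$ of the hub, and right index $1$ of that counter with left index $j$ of the hub. For $2N\le j\le h$, left index $j$ of the hub is paired with its right index $j$.
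\item \emph{Output pairs} have total $5$. The remaining $N-1$ left indices of the hub, called the outputs of $v$, are paired with the test indices $(v,w)$, $w\neq v$. The remaining $N-1$ right indices, the outputs of $\bar v$, are paired with the test indices $(\bar v,w)$, $w\ne\bar v$.
\end{itemize}
The number of indices satisfies $rN^2\le D\le(r+809)N^2$. Asymptotic notation below refers to $N\to\infty$ with $r$ fixed. The next two lemmas show that the minimum rank is about $rN\vc(H)$, even when a constant error is allowed.

\begin{lemma}\label{lem:complete}
Given an independent set $I$ of $H$, one can compute in polynomial time a matrix $U_I$ with at most $rN(N-|I|)+812N^2$ columns such that $U_IU_I^T$ is a solution. The nonzero singular values of $U_I$ lie between two absolute positive constants. Its entries are rational, with a common denominator $\Lambda_0=O(\sqrt N)$ that does not depend on $I$.
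\end{lemma}

\begin{lemma}\label{lem:sound}
Fix a constant $K$ and let $N$ be large enough. Given a rational PSD matrix $M$ with $\err(M)\le K$, one can compute in polynomial time an independent set $I$ of $H$ with
\[
rN(N-|I|)\le\rank M+2\sqrt r\,N^2 .
\]
\end{lemma}

\subsection{Hide the Split in a ReLU Layer}\label{sec:network}
Let $m=\lceil\sqrt D\rceil+1$. Let $\Theta\subset\R^m$ consist of the $2m^2$ vectors $\pm e_a$ and $\pm e_a\pm e_{a'}$ with $a<a'$. Since $\binom m2\ge D/2$, we can give each pair $\{i,j\}$, $i<j$, its own vector $e_a+e_{a'}$. Set
\[
\theta_i=e_a+e_{a'},\qquad\theta_j=-\theta_i,\qquad (Ru)_i=u_i+u_j,\qquad (Ru)_j=u_i-u_j .
\]
This defines a symmetric matrix $R$ with $R^2=2I_D$.

Fix integers $L\ge d^3$ and $\beta\in\{0,d\}$, where $d=2m^2+D$. For an independent set $I$, let $\zeta=Lz$ and $g=RU_Iz'$, where $z\in\R^m$ and $z'$ are independent standard Gaussian vectors. Our network has $d$ neurons, with pre-activations
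\begin{equation}\label{eq:net}
y_\theta=\inprod{\theta,\zeta}\quad(\theta\in\Theta),\qquad\qquad y_i=\inprod{\theta_i,\zeta}+g_i-\beta\quad(i\in[D]).
\end{equation}
Write $W_I$ for its weight matrix and $b_\beta$ for its bias. Put $S(\zeta)=\{i\in[D]:\inprod{\theta_i,\zeta}>0\}$.

Regard $\Theta$ as a matrix with $2m^2$ rows, so that $\Theta^T\Theta=(4m-2)I_m$. Subtracting row $\theta_i$ from row $i$, for all $i$, turns $W_I$ into the block diagonal matrix with blocks $L\Theta$ and $RU_I$. This row operation and its inverse have norm at most $2$, because the $\theta_i$ are distinct. Therefore
\begin{equation}\label{eq:cond}
W_I\text{ has condition number }O(mL^2).
\end{equation}

Call a position $(i,j)\in[D]^2$ \emph{visible} unless $\{i,j\}$ is a pair. In particular, diagonal positions are visible. If $M$ is a solution and $M'$ is symmetric, then
\begin{equation}\label{eq:visible}
\err(M')\le\sum_{(i,j)\text{ visible}}(RM'R-RMR)_{ij}^2\le4\err(M').
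\end{equation}
To see this, put $E=M'-M$. Conjugation by $R$ multiplies by $4$ the squared Frobenius norm of the $2\times2$ submatrix of $E$ between two different pairs. Within a pair $\{i,j\}$, the visible entries of $RER$ are $E_{ii}+E_{jj}\pm2E_{ij}$, and their squares sum to $2(E_{ii}+E_{jj})^2+8E_{ij}^2$.

\begin{lemma}\label{lem:sim}
For every independent set $I$, we have $\TV(\D(W_I,b_\beta),\D(W_\emptyset,b_\beta))\le d\,e^{-\beta^2/20}/L$.
\end{lemma}
\begin{proof}
Modify the output by setting $x_i=0$ for all $i\in[D]\setminus S(\zeta)$. The set $S(\zeta)$ contains no pair, so the law of the modified output depends only on the visible entries of $\Cov(g)$. By~\eqref{eq:visible}, these do not depend on $I$. The modification changes $x_i$ only if $\beta-g_i<\inprod{\theta_i,\zeta}\le0$. The variable $\inprod{\theta_i,\zeta}$ is independent of $g_i$ and has density at most $1/(2\sqrt\pi L)$. The variance of $g_i$ is at most twice the total of its pair, hence at most $10$. So $x_i$ changes with probability at most
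\[
\frac{\E[\max(g_i-\beta,0)]}{2\sqrt\pi L}\le\frac{\sqrt{10}\,e^{-\beta^2/20}}{\sqrt{2\pi}\cdot2\sqrt\pi L}\le\frac{e^{-\beta^2/20}}{2L}.
\]
Sum over $i$ and over the two networks.
\end{proof}

A learner need not return a network of the form~\eqref{eq:net}. Any accurate network can nevertheless be decoded.

\begin{lemma}\label{lem:decode}
There are an absolute constant $K$ and a polynomial-time map from rational matrices $\widehat W$ with $d$ rows to rational PSD matrices $\widehat M$ of order $D$, with $\rank\widehat M\le\rank\widehat W$, such that the following holds for large $N$. Suppose that, for some $I$ and $\widehat b$, samples $x\sim\D(W_I,b_\beta)$ and $\widehat x\sim\D(\widehat W,\widehat b)$ can be coupled with $\Pr[\norm{x-\widehat x}_2>1/d]\le1/30$. Then $\err(\widehat M)\le K$.
\end{lemma}

\section{Lower Bounds}
We first fix the learning problem. For $k\le d$ and $\kappa\ge2$, let $\W(d,k,\kappa)$ be the set of integer $d\times k$ matrices with no zero row, with condition number at most $\kappa$, and with entries at most $\kappa$ in absolute value. Call two distributions on $\R^d$ \emph{close} if they can be coupled so that $\Pr[\norm{x-\widehat x}_2>1]\le1/30$. Distributions within TV distance $1/30$ are close. Both the restriction on the entries and the weaker notion of accuracy help the learner, so they strengthen the lower bounds.

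\begin{definition}\label{def:learner}
A $c$-proper learner, for $c\ge1$, receives $d,k,\kappa$ and i.i.d.\ samples from $\D(W,0)$, for an unknown $W\in\W(d,k,\kappa)$. It may read the samples to any polynomial number of bits. With probability at least $2/3$, it outputs rational $\widehat W,\widehat b$ such that $\rank\widehat W\le ck$ and $\D(\widehat W,\widehat b)$ is close to $\D(W,0)$.
\end{definition}

\begin{fact}\label{fact:vc}
Minimum vertex cover in unweighted graphs is NP-hard to approximate within any fixed factor below $2$~\cite{Ope26}. This was known earlier for factors below $\sqrt2$~\cite{KMS23}, and for all factors below $2$ under the Unique Games Conjecture~\cite{KR08}.
\end{fact}

\begin{theorem}[Zero bias]\label{thm:main}
Fix $1\le c<2$ and $0\le a<1/2$. Suppose that some $c$-proper learner uses $\poly(d)\,\kappa^a$ samples and $\poly(d,\kappa)$ time. Then for every $c'>c$, minimum vertex cover has a randomized polynomial-time $c'$-approximation. Consequently, $\mathrm{NP}=\mathrm{RP}$.
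\end{theorem}

\begin{theorem}[Slightly negative bias]\label{thm:neg}
Fix $1\le c<2$. In Definition~\ref{def:learner}, replace $\D(W,0)$ by $\D(W,b)$, where $b$ is an integer vector that is given to the learner and satisfies $-d^{-2}\norm{W(i,:)}_2\le b_i\le0$ for all $i$. If some $c$-proper learner runs in $\poly(d,\kappa)$ time, then the conclusions of Theorem~\ref{thm:main} hold.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:neg}]
It suffices to approximate vertex cover in graphs with a perfect matching. This is known (see~\cite{CC07}), and we recall the argument. The Nemhauser--Trotter theorem~\cite{NT75} reduces the problem, with no loss in the ratio, to graphs whose fractional vertex cover number is half the number of vertices. By duality such a graph has a fractional perfect matching. By Birkhoff's theorem there is then a permutation $\pi$ with $v\pi(v)$ an edge for all $v$. Replace every vertex by two non-adjacent twins. Joining the first twin of $v$ to the second twin of $\pi(v)$ gives a perfect matching. The optimum at most doubles. Given a cover of the new graph, the vertices with both twins in it form a cover of the old graph of at most half the size.

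So let $H$ have $N$ vertices and a perfect matching; in particular $\vc(H)\ge N/2$. Graphs of bounded size are solved by brute force. Choose $r\ge813$ with
\begin{equation}\label{eq:r}
(813c+2\sqrt r)/r\le(c'-c)/2 .
\end{equation}
Build the networks of Section~\ref{sec:network}, and put $\Lambda=d\Lambda_0$ and $\kappa=dL^2$. By Lemma~\ref{lem:complete} and~\eqref{eq:cond}, each $\Lambda W_I$ lies in $\W(d,k_I,\kappa)$, where
\[
k_I\le rN(N-|I|)+813N^2\le d .
\]
The remaining parameters depend on the theorem. Let $n$ be the learner's sample size.
\begin{itemize}
\item For Theorem~\ref{thm:main}, we have $n\le d^C\kappa^a$ for a constant $C$. Take $\beta=0$ and $L=d^{C'}$, with an integer $C'\ge3$ such that $C'(1-2a)>C+2$. Then $nd/L=o(1)$.
\item For Theorem~\ref{thm:neg}, take $\beta=d$ and $L=d^3$. Every row of $W_I$ has norm at least $L$, so the bias $\Lambda b_\beta$ is admissible. Here $n\le\poly(d)$, so $ne^{-\beta^2/20}=o(1)$.
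\end{itemize}
In both cases $d$ and $\kappa$ are polynomial in $N$.

The approximation algorithm draws $n$ samples from $\D(\Lambda W_\emptyset,\Lambda b_\beta)$, whose parameters it knows. Rounded samples can be generated in polynomial time up to an exponentially small TV error. For each $k\in[d]$, it runs the learner on these samples, stopping at the time bound. It applies the map of Lemma~\ref{lem:decode} to $\widehat W/\Lambda$. If $\err(\widehat M)\le K$, it computes an independent set by Lemma~\ref{lem:sound}. It returns the complement of the largest independent set found, or all vertices if none is found.

Let $I^*$ be a maximum independent set, and consider the run with $k=k_{I^*}$. By Lemma~\ref{lem:sim}, its input is within TV distance $o(1)$ of $n$ samples from $\D(\Lambda W_{I^*},\Lambda b_\beta)$. So with probability at least $2/3-o(1)$, the output has rank at most $ck_{I^*}$ and is close to that distribution. Since $\Lambda\ge d$, Lemma~\ref{lem:decode} then gives $\err(\widehat M)\le K$. Lemma~\ref{lem:sound} and~\eqref{eq:r} give a cover of size
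\[
N-|I|\le\frac{ck_{I^*}+2\sqrt rN^2}{rN}\le c\vc(H)+\frac{c'-c}{2}N\le c'\vc(H).
\]
Taking $c'<2$ and using Fact~\ref{fact:vc}, we get $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

Two simple upper bounds put Theorem~\ref{thm:main} in context.

\begin{claim}\label{claim:upper}
There is a $1$-proper learner that uses $O(dk\log\kappa)$ samples and unbounded time. There is also one that uses $\poly(d,\kappa)$ samples and time.
\end{claim}
\begin{proof}
The class has at most $(2\kappa+1)^{dk}$ members. Round all samples to multiples of $1/d$. The minimum distance estimator~\cite[Chapter 6]{DL01} uses $O(dk\log\kappa)$ samples to find a member whose rounded law is within TV distance $1/30$ of the rounded target. That member is close to the target.

For the second learner, put $\Sigma=WW^T$. Theorem~1 of~\cite{WDS19} gives, with probability $2/3$, a matrix $\widehat\Sigma$ with $\norm{\widehat\Sigma-\Sigma}_F\le\eta\norm W_F^2\le\eta d^2\kappa^2$, using $\widetilde O(\eta^{-2}\log d)$ samples and polynomial time. Let $\Sigma'$ be the PSD matrix of rank at most $k$ nearest to $\widehat\Sigma$. The Powers--St{\o}rmer inequality~\cite{PS70} bounds $\norm{\Sigma'^{1/2}-\Sigma^{1/2}}_F^2$ by the trace norm of $\Sigma'-\Sigma$, which is at most $2\eta d^{5/2}\kappa^2$. Take $\eta=1/(100d^{5/2}\kappa^2)$ and feed the same Gaussian vector to both square roots. The outputs differ by more than $1$ with probability at most $1/50$, by Markov's inequality. This leaves room to round a $d\times k$ factor of $\Sigma'$.
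\end{proof}

Thus, for $c<2$, the sample complexity is logarithmic in $\kappa$ with unlimited time, and polynomial in $\kappa$ for efficient learners unless $\mathrm{NP}=\mathrm{RP}$. We add two comments on the source of the hardness.
\begin{itemize}
\item It comes from the latent dimension alone. On the networks in our proof, $\poly(d)$ samples estimate the visible covariances well enough to read off $H$. The network for the empty set is then accurate by Lemma~\ref{lem:sim}, and for $\beta=0$ it has rank at most $2k$ by Claim~\ref{claim:two}.
\item It does not come from the lack of a density. Add independent noise $\N(0,d^{-2}I_d)$ to the samples, the target and the hypothesis. If the two noisy laws are within TV distance $1/31$, then for large $d$ the noiseless laws are close. So both theorems also hold for TV learning in this noisy model.
\end{itemize}

\section{Open Problems}
\subsection{The Exponent of the Condition Number}
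Our switches leak their hidden correlation with probability about $\kappa^{-1/2}$, up to factors polynomial in $d$. This is why Theorem~\ref{thm:main} stops at $a=1/2$. We do not know the optimal exponent. We also do not know whether the efficient learner of Claim~\ref{claim:upper} can be made accurate in TV distance for rectangular $W$.

\subsection{Negative Bias}
The proof of Claim~\ref{claim:two} uses that $z$ and $-z$ together activate every neuron. This fails for negative biases. Is $c$-proper learning then hard for every constant $c$?

\section{Conclusion}
An accurate one-layer generator for a target with non-negative bias has at most twice the rank of the target. We showed that improving on this automatic guarantee by any constant factor is as hard as improving on the factor two for vertex cover, unless the learner is given a number of samples polynomial in the condition number. For efficient learners that keep the architecture, a polynomial dependence on $\kappa$ like the one in~\cite{WDS19} is therefore unavoidable, unless $\mathrm{NP}=\mathrm{RP}$.

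\appendix
\section{Proof of Lemma~\ref{lem:generic}}
Rational matrices are dense in $SO(r)$, by the Cayley transform. So it suffices to show that (a) and (b) each fail on a nowhere dense subset of $SO(r)$. Each minor is analytic on the connected manifold $SO(r)$ and is nonzero at some signed permutation matrix. This settles (a).

The set where (b) fails is semialgebraic, so it is nowhere dense unless it has interior points. Suppose it has. We use two standard facts~\cite[Chapters 6 and 7]{vdD98}: a semialgebraic family of nonempty sets has a semialgebraic choice function, and a semialgebraic function is $C^1$ off a set of lower dimension. They give a nonempty open subset of $SO(r)$ on which a pair $(\Delta_1,\Delta_2)$ violating (b) is a $C^1$ function of $B$, and on which $\nu=\dim V$ is constant.

Fix $B$ in this set. Let $F=B\Delta_2B^T$, and let $\Pi$ be the orthogonal projection onto $V$. For a skew-symmetric $\Omega$, move along the curve $e^{t\Omega}B$. The matrix $T=\Delta_1-F$ has constant rank along it, so $\Pi$ is differentiable. Differentiating $T\Pi=0$ and multiplying by $\Pi$ on the left gives $\Pi\dot T\Pi=0$, that is,
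\[
\Pi(\Omega F-F\Omega)\Pi=\Pi(\dot\Delta_1-B\dot\Delta_2B^T)\Pi .
\]
The matrices $\dot\Delta_1,\dot\Delta_2$ are diagonal. Hence the linear map $\Omega\mapsto\Pi(\Omega F-F\Omega)\Pi$ has rank at most $2r$.

The map takes values in the symmetric matrices with range in $V$, a space of dimension $\nu(\nu+1)/2$. Such a matrix $Z$ is orthogonal to the image exactly when $\tr(\Omega(FZ-ZF))=0$ for all skew-symmetric $\Omega$. As $FZ-ZF$ is skew-symmetric, this means $FZ=ZF$. In that case $Z$ preserves each eigenspace of $F$. It is thus a sum of symmetric matrices with ranges in the spaces
\[
V_s=\{x\in V:Fx=sx\}=\{x\in V:\Delta_1x=sx\}.
\]
Let $\nu_s=\dim V_s$ and $\nu_*=\max_s\nu_s$. The orthogonal complement of the image has dimension at most $\sum_s\nu_s(\nu_s+1)/2\le\nu(\nu_*+1)/2$. Therefore
\[
2r\ge\nu(\nu-\nu_*)/2\ge(\nu-\nu_*)^2/2 .
\]
So $\nu_*\ge\nu-2\sqrt r$, contradicting the choice of $(\Delta_1,\Delta_2)$. \qed

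\section{Proof of Lemma~\ref{lem:counter}}
Suppose that no $\tau$ works. The matrices in question are bounded, so counterexamples with $\tau\to0$ have a limit point $M$. It is PSD and has the form~\eqref{eq:block}, with $p_i+q_i=17/4$ for $i\ge2$. Its kernel has dimension greater than $3\sqrt r$, and $\max(p_1,q_1)<4$.

All $p_i,q_i$ are positive, because $M$ is PSD and has no zero row. The Schur complement $\diag(p)-B\diag(q)^{-1}B^T$ has the same nullity as $M$. By Lemma~\ref{lem:generic}(b), there are an $s>0$ and a space of dimension at least $2$ of vectors $x$ with
\[
\diag(p)\,x=sx,\qquad\diag(q)^{-1}B^Tx=sB^Tx .
\]
Let $J_1=\{i:p_i=s\}$ and $J_2=\{i:q_i=1/s\}$. Each such $x$ is supported on $J_1$, and $B^Tx$ vanishes outside $J_2$. By (a), the vectors with these two properties form a space of dimension $\max(0,|J_1|+|J_2|-r)$. Hence $|J_1|+|J_2|\ge r+2$, and $J_1\cap J_2$ contains an index $i\ge2$. This gives $s+1/s=17/4$, so $s\in\{4,1/4\}$.

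Suppose that $s=4$. Then $1\notin J_1$, since $p_1<4$. By (a), any $r$ rows of $F_s$ are linearly independent. So the left rows in $J_1$ and the right rows in $J_2$ together span $\R^r$. Hence there is a vector $w$ with $F_s^Tw=0$ that equals $1$ at left index $1$ and is otherwise supported on those rows. The matrix $M-F_sF_s^T$ is diagonal and vanishes on those rows. Therefore $0\le w^TMw=p_1-4$, a contradiction. If $s=1/4$, the same argument at right index $1$ gives $q_1\ge4$, again a contradiction. \qed

\section{Proof of Lemma~\ref{lem:complete}}
For each vertex $v$, let $s_v=4$ if $v\in I$, let $s_v=1/4$ if the partner of $v$ is in $I$, and let $s_v=1$ otherwise. For a matching edge $v\bar v$ we have $s_{\bar v}=1/s_v$. We take $U_I$ block diagonal.

Give each counter and the hub of the matching edge $v\bar v$ the factor $F_{s_v}$, formed with $B$ or $B_h$ respectively. Every internal pair consists of a left and a right index, so its diagonal entries sum to $s_v+1/s_v$. This equals $17/4$ if the edge meets $I$. Otherwise $s_v=1$, and for each right index in an internal pair we append a column with the single nonzero entry $3/2$ at that index. The sum becomes $2+9/4=17/4$.

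The outputs of every vertex $v$ now have diagonal entry $s_v$. Give the test index $(v,w)$ the diagonal entry $5-s_v$. If $vw$ is an edge, at most one endpoint is in $I$, so $(5-s_v)(5-s_w)\ge4$. Thus every test is PSD. The tests come from a fixed finite list of rational matrices. By an $LDL^T$ decomposition and the four-square theorem, each has a rational factor with at most $8$ columns.

A counter uses $r$ columns if its edge meets $I$, and $2r$ otherwise. Exactly $|I|$ matching edges meet $I$, so the counters use $rN(N-|I|)$ columns. The hubs use at most $Nh\le808N^2$ and the tests at most $4N^2$.

The singular values of $F_s$ equal $\sqrt{s+1/s}$. A factor with appended columns maps $(x,x')$ to $(x,B^Tx+\frac32Jx')$, where $J$ has orthonormal columns and $B$ is orthogonal. Its singular values therefore lie between absolute positive constants. The denominators come from $B$, the finite list of tests, $2$ and $\sqrt h$. \qed

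\section{Proof of Lemma~\ref{lem:sound}}
Let $\tau$ be as in Lemma~\ref{lem:counter}. Charge to each block all terms of $\err(M)$ that involve one of its indices. A term is charged at most twice, so at most $2K/\tau^2$ blocks have charge above $\tau^2$. Call a matching edge \emph{good} if its counters, its hub, and all tests involving its endpoints have charge at most $\tau^2$. A block concerns at most two matching edges, so all but $O(1)$ of them are good. In a block of charge at most $\tau^2$, the off-diagonal error has Frobenius norm at most $\tau$, and each total involving the block is met within $\tau$. In particular, its diagonal entries are at most $6$.

Let $I$ be the set of vertices that lie on good edges and all of whose outputs have diagonal entry at least $3.3$. If $v,w\in I$ were adjacent, their test would have diagonal entries at most $1.7+\tau$ and off-diagonal entry at least $2-\tau$. This is impossible in a PSD matrix, so $I$ is independent.

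{\bf A counter that saves rank puts a vertex in $I$.} Suppose that a counter of a good edge $v\bar v$ has more than $3\sqrt r$ eigenvalues at most $\tau$. By Lemma~\ref{lem:counter}, its diagonal entry at left index $1$ or at right index $1$ is at least $4-10^{-4}$. We treat the first case and show that $v\in I$. The second gives $\bar v\in I$ in the same way.

Let $p,q$ be the diagonal entries of the hub, each increased by $\tau$. The increase absorbs the off-diagonal error, so the matrix~\eqref{eq:block} formed from $p,q$ and $B_h$ is PSD. Let $J=\{2N,\dots,h\}$. All entries of $B_h$ have square $1/h$. The diagonals of the two Schur complements, together with the Cauchy--Schwarz inequality, give for all $i,j$
\[
p_i\ge\frac1h\sum_{l\in J}\frac1{q_l}\ge\frac{|J|^2}{h\sum_{l\in J}q_l},\qquad\qquad q_j\ge\frac1h\sum_{l\in J}\frac1{p_l}\ge\frac{|J|^2}{h\sum_{l\in J}p_l}.
\]
We have $p_l+q_l\le17/4+3\tau$ for $l\in J$, and $h/|J|\le1.01$. Hence
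\[
\frac1{p_i}+\frac1{q_j}\le\frac h{|J|}\Big(\frac{17}4+3\tau\Big)<4.293\qquad\text{for all }i,j .
\]
Let $j$ be the right index of the hub that is paired with left index $1$ of our counter. Then $q_j\le1/4+10^{-4}+2\tau\le0.2503$, so $1/q_j>3.995$. It follows that $p_i>1/0.298>3.35$ for every $i$. Thus $v\in I$.

{\bf Counting eigenvalues.} By the previous step, a counter of a good edge that misses $I$ has at least $2r-3\sqrt r$ eigenvalues above $\tau$. Every counter of a good edge has at least $r$ such eigenvalues, because its quadratic form is at least $(1-\tau)\norm w_2^2$ on the vectors $w=(x,B^Tx)$.

Let $M^\circ$ be the block diagonal part of $M$. Since $\norm{M^\circ-M}_F^2\le K$, at most $K/\tau^2$ eigenvalues of $M^\circ-M$ exceed $\tau$. By Weyl's inequality, at most $\rank M+K/\tau^2$ eigenvalues of $M^\circ$ do. Therefore
\begin{align*}
\rank M&\ge N\Big[\big(N/2-O(1)\big)(2r-3\sqrt r)-r|I|\Big]-O(1)\\
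&=rN(N-|I|)-\tfrac32\sqrt r\,N^2-O(N).
\end{align*}
This proves the lemma for large $N$. \qed

\section{Proof of Lemma~\ref{lem:decode}}
Let $\widehat y\sim\N(\widehat b,\widehat W\widehat W^T)$ be the pre-activations of the second network, indexed as in~\eqref{eq:net}. Define jointly Gaussian vectors $\widehat\zeta\in\R^m$ and $\widehat g\in\R^D$ by
\[
\widehat\zeta_a=\widehat y_{e_a},\qquad\widehat g_i=\widehat y_i-\widehat y_{\theta_i}+\beta .
\]
The map of the lemma is
\[
\widehat G=\Cov(\widehat g)-\Cov(\widehat g,\widehat\zeta)\big(\Cov(\widehat\zeta)+I_m\big)^{-1}\Cov(\widehat\zeta,\widehat g),\qquad\widehat M=R\widehat GR/4 .
\]
It depends only on $\widehat W$ and takes polynomial time. Since $0\preceq\widehat G\preceq\Cov(\widehat g)$, the matrix $\widehat M$ is PSD and has rank at most $\rank\widehat W$. Let $G=\Cov(g)=RU_IU_I^TR$. We have $R\widehat MR=\widehat G$. By~\eqref{eq:visible}, it remains to bound the sum of $(\widehat G-G)_{ij}^2$ over visible positions.

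{\bf Step 1: the two networks have nearly the same switches.} Extend the given coupling to a coupling of $(\zeta,g)$ and $\widehat y$. Let $\mathcal E$ be the event that
\[
\norm{x-\widehat x}_2\le1/d,\qquad|\inprod{\theta,\zeta}|\ge3d\ \text{ for all }\theta\in\Theta,\qquad\norm g_\infty\le d .
\]
Since $L\ge d^3$, union bounds give $\Pr[\mathcal E]\ge29/30-o(1)$. On $\mathcal E$, consider the neurons $\theta$ with $\inprod{\theta,\zeta}>0$ and the neurons $i\in S(\zeta)$. Each has pre-activation at least $d$, so it is active in both networks. On these coordinates, $\widehat y-y$ equals $\widehat x-x$. In particular,
\begin{equation}\label{eq:gclose}
\norm{(\widehat g-g)_{S(\zeta)}}_2\le2/d\quad\text{on }\mathcal E .
\end{equation}

Fix $a\ne a'$ and consider the Gaussian variables
\begin{align*}
X_1&=\widehat y_{e_a+e_{a'}}-\widehat y_{e_a}-\widehat y_{e_{a'}},\\
X_2&=\widehat y_{-e_a+e_{a'}}-\widehat y_{-e_a}-\widehat y_{e_{a'}},\\
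X_3&=\widehat y_{e_a+e_{a'}}+\widehat y_{-e_a+e_{a'}}-2\widehat y_{e_{a'}}.
\end{align*}
Each expression vanishes when $\widehat y$ is replaced by $y$, and its three neurons are all active in the first network with probability $1/4$. So $\Pr[|X_l|\le4/d]\ge1/4-1/30-o(1)\ge1/5$. The bound on a Gaussian density then shows that $X_l$ has standard deviation $O(1/d)$, and Chebyshev's inequality shows that its mean is $O(1/d)$. Hence $\widehat y_{e_a}+\widehat y_{-e_a}=X_3-X_1-X_2$ has second moment $O(d^{-2})$.

On $\mathcal E$, one of the neurons $\pm e_a$ is active, so $|\widehat\zeta_a-\zeta_a|\le1/d+|\widehat y_{e_a}+\widehat y_{-e_a}|$. Thus $\E[\mathbf 1_{\mathcal E}\norm{\widehat\zeta-\zeta}_2^2]=O(m/d^2)=O(d^{-3/2})$. By Markov's inequality, the event
\[
\mathcal E'=\mathcal E\cap\{\norm{\widehat\zeta-\zeta}_2\le d^{-1/2}\}
\]
has probability at least $29/30-o(1)$.

{\bf Step 2: smoothing.} Let $\xi\sim\N(0,I_m)$ and $\xi'\sim\N(0,I_D)$ be independent of each other and of everything else. Define
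\[
Z=\big(\zeta+\xi,\ (g+\xi')_{S(\zeta+\xi)}\big),\qquad\widehat Z=\big(\widehat\zeta+\xi,\ (\widehat g+\xi')_{S(\widehat\zeta+\xi)}\big).
\]
Condition on a value of $(\zeta,g,\widehat y)$ in $\mathcal E'$. With probability $1-o(1)$ we have $\norm\xi_\infty\le d$, and then both index sets equal $S(\zeta)$. With $S(\zeta)$ in place of these sets, $Z$ and $\widehat Z$ are Gaussians with identity covariance. By~\eqref{eq:gclose}, their means are at distance $O(d^{-1/2})$. So the conditional laws are at TV distance $o(1)$, uniformly on $\mathcal E'$. Averaging gives $\TV(Z,\widehat Z)\le1/30+o(1)$.

Given that the first component equals $w$, and writing $S=S(w)$, the second components of $Z$ and $\widehat Z$ have the laws
\[
P_w=\N\big(0,(G+I_D)_{S\times S}\big)\qquad\text{and}\qquad Q_w=\N\big(\mu_w,(\widehat G+I_D)_{S\times S}\big)
\]
for some $\mu_w$. Draw $w$ from the law of $\zeta+\xi$. Replacing the first marginal of $\widehat Z$ by this law moves $\widehat Z$ by at most $\TV(Z,\widehat Z)$. So the triangle inequality gives $\E[\TV(P_w,Q_w)]\le2\TV(Z,\widehat Z)$. Call $w$ \emph{typical} if $\TV(P_w,Q_w)\le1/2$. By Markov's inequality, $w$ is typical with probability at least $1-4/30-o(1)$.

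{\bf Step 3: comparing covariances.} Fix a typical $w$. Let $\lambda_1,\lambda_2,\dots$ be the eigenvalues of the covariance of $Q_w$ relative to that of $P_w$. The formula for the Bhattacharyya coefficient of two Gaussians gives
\[
\frac12\le1-\TV(P_w,Q_w)\le\int\sqrt{dP_w\,dQ_w}\le\prod_l\Big(1+\frac{(\lambda_l-1)^2}{4\lambda_l}\Big)^{-1/4}.
\]
Hence $\sum_l(\lambda_l-1)^2/(4\lambda_l)\le15$. This forces $\lambda_l\le62$ for all $l$, and so $\sum_l(\lambda_l-1)^2\le3720$. Therefore
\[
\sum_{i,j\in S(w)}(\widehat G-G)_{ij}^2\le3720\,\norm{G+I_D}_{\mathrm{op}}^2\qquad\text{for typical }w .
\]
If $(i,j)$ is visible, the angle between $\theta_i$ and $\theta_j$ is at most $2\pi/3$. The law of $w$ is rotation invariant, so $\Pr[i,j\in S(w)]\ge1/6$. Thus, with probability at least $1/6-4/30-o(1)\ge1/31$, the vector $w$ is typical and $i,j\in S(w)$. Integrating the last display over typical $w$ yields
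\[
\err(\widehat M)\le\sum_{(i,j)\text{ visible}}(\widehat G-G)_{ij}^2\le31\cdot3720\,\norm{G+I_D}_{\mathrm{op}}^2 .
\]
By Lemma~\ref{lem:complete}, the right side is bounded by an absolute constant $K$. \qed

\end{document}
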